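# ONE POTENTIAL FOR GREEDY MMD: A SHORT PROOF OF THE MIXTURE-SEPARATION RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the separation of a sample from $\theta P+(1-\theta)Q$ by greedy maximum mean discrepancy (MMD) selection without replacement, guided by a reference sample from $P$. Anonymous (2026) proved convergence rates for both resulting groups under either a projection condition or a pairing condition for finitely supported $P$. A shorter proof of the full theorem is given here. It bounds one potential at one step of the greedy path, using a telescoping sum in the first case and a nonnegative test function in the second. The pairing condition turns out to be unnecessary. A supplementary argument removes the logarithmic factor from the MMD errors in the first case.

## 1 INTRODUCTION

In mixture separation, one observes a reference sample from $P$ and a pool of candidates from $\mathsf M:=\theta P+(1-\theta)Q$. The aim is to divide the pool into a group resembling $P$ and a group resembling $Q$. A natural method picks candidates one at a time, each time minimizing the MMD to the reference sample, and stops after about a fraction $\theta$ of the pool.

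Guarantees for greedy MMD minimization usually allow a candidate to be reused (Chen et al., 2010; Teymur et al., 2021; Pronzato, 2023). Without reuse, the pool may run out of useful points. Theorem 4 of Anonymous (2026), hereafter *the source paper*, overcomes this in two regimes. Its proof first bounds the selection error by the distances from the target to the remaining convex hulls. It then bounds those distances, by a weighted summation and a truncation in one regime and by the geometry of a simplex in the other. We know of no other proof.

This note bounds the selection error and the hull distances together. Their unnormalized sum changes by a bounded amount per step. It therefore suffices to estimate it once, when the number of selections equals the number of candidates drawn from $P$.

The note makes three contributions:

- **A short proof of the full theorem.** All four error terms are bounded, in both regimes and for data-dependent stopping. No result of the source paper is assumed.
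- **Finite support without pairing.** The second regime extends to every finitely supported $P$ and every compactly supported $Q$.
- **MMD rates without the logarithm.** In the first regime, the three MMD errors satisfy a sharper bound. This supplement is not used in the main proof.

## 2 PROBLEM SETUP

### 2.1 Sampling Model and Energy Kernel

Let $P$ and $Q$ be supported in a compact set $\mathcal X\subset\mathbb R^d$, and let $\theta\in(0,1)$. The observations are independent samples $y_1,\dots,y_{N_1}\sim P$ and $z_1,\dots,z_{N_2}\sim\mathsf M$. Put
$$n:=N_2,\qquad \gamma:=N_1^{-1/2}+N_2^{-1/2}.$$
We regard each $z_i$ as drawn from $P$ or $Q$ according to an independent coin with bias $\theta$. Let $I\subseteq[n]$ be the unobserved set of indices drawn from $P$, and let $m:=|I|$.

Let $\Phi:\mathbb R^d\to\mathcal H$ be the feature map of the energy kernel $\frac12(|x|+|x'|-|x-x'|)$, so that $\|\Phi(x)-\Phi(x')\|^2=|x-x'|$. A law $\nu$ on $\mathcal X$ has embedding $\mu_\nu:=\int\Phi\,d\nu$. Fix $D\ge1$ with $D^2\ge\operatorname{diam}\mathcal X$. Any two such embeddings, including those of point masses, are within distance $D$.

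Apart from textbook facts, we use only the Fourier formula for the energy distance (Székely & Rizzo, 2013, Proposition 1), written as an MMD (Sejdinovic et al., 2013). For laws $\nu,\nu'$ on $\mathcal X$ with characteristic functions $\varphi_\nu,\varphi_{\nu'}$,
$$\|\mu_\nu-\mu_{\nu'}\|^2=\frac1{2c_d}\int_{\mathbb R^d}\frac{|\varphi_\nu(t)-\varphi_{\nu'}(t)|^2}{|t|^{d+1}}\,dt,\qquad c_d:=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}.\tag{1}$$

### 2.2 Greedy Ordering and Error Terms

Set
$$u:=\frac1{N_1}\sum_{i=1}^{N_1}\Phi(y_i),\qquad x_i:=\Phi(z_i),\qquad w_i:=x_i-u.$$
Start from $S_0:=\varnothing$. Given $S_j$, write $R_j:=[n]\setminus S_j$ and $A_j:=\sum_{i\in S_j}w_i$. The greedy rule forms $S_{j+1}$ by adding the smallest index $i\in R_j$ that minimizes $\|A_j+w_i\|$.

For nonempty $J\subseteq[n]$, let $\widehat\mu(J):=|J|^{-1}\sum_{i\in J}x_i$. The selection error and the hull distances are
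$$\operatorname{err}(S_k):=\frac{\|A_k\|}{k},\qquad d_j:=\operatorname{dist}\big(0,\operatorname{conv}\{w_i:i\in R_j\}\big),\qquad \overline d_k:=\frac1k\sum_{j=1}^{k-1}d_j.$$
The quantity to be bounded is
$$T_k:=\overline d_k+\operatorname{err}(S_k)+\|\widehat\mu(S_k)-\mu_P\|+\|\widehat\mu(R_k)-\mu_Q\|,\qquad 1\le k<n.$$

## 3 A POTENTIAL FOR SELECTION AND STOPPING

### 3.1 The Potential Along the Greedy Path

Define
$$F_k:=\|A_k\|+\sum_{j=0}^{k-1}d_j,\qquad 0\le k\le n.$$
Since $\|w_i\|\le D$ and $d_j\le D$,
$$F_0=0,\qquad |F_k-F_l|\le2D|k-l|.\tag{2}$$
The greedy rule gives $\|A_{j+1}\|^2\le\|A_j\|^2+2\langle A_j,w_i\rangle+D^2$ for every $i\in R_j$. Averaging these inequalities yields
$$\|A_{j+1}\|^2\le\|A_j\|^2+2\langle A_j,v\rangle+D^2\qquad\text{for all }v\in\operatorname{conv}\{w_i:i\in R_j\}.\tag{3}$$
Nothing else about the rule will be used.

### 3.2 From the Potential to Separation

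For $J\subseteq[n]$, write $\Sigma(J):=\sum_{i\in J}(x_i-\mu_P)$, so that
$$\sum_{i\in J}w_i=\Sigma(J)-|J|(u-\mu_P).\tag{4}$$
In both regimes, sampling noise affects the potential only through
$$W:=D\sqrt n+\|\Sigma(I)\|+n\|u-\mu_P\|.$$
A sum of $N$ independent centered vectors of norm at most $D$ has second moment at most $ND^2$, and hence expected norm at most $D\sqrt N$. Apply this to $\Sigma(I)=\sum_{i=1}^n\mathbf 1\{i\in I\}(x_i-\mu_P)$ and to $N_1(u-\mu_P)$ to obtain
$$\mathbb E W\le2Dn\gamma.\tag{5}$$

The first lemma reduces every stopping size to the single quantity $F_m$.

**Lemma 1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le8Dn\gamma$ such that, almost surely, for all $1\le k<n$,*
$$\min\{k,n-k\}\,T_k\le3F_m+7D|k-\theta n|+\Xi.$$

The proof is in Appendix A.

### 3.3 Conditions Controlling $F_m$

Let $\Pi$ be the orthogonal projection onto $\mathcal L_P:=\overline{\operatorname{span}}\{\Phi(x)-\mu_P:x\in\operatorname{supp}P\}$. For $t\ge0$, put
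$$\omega(t):=\int_0^1\min\{1,t/s\}\,ds.$$
This is the rate function of the source paper: it vanishes at $0$, equals $t\log(e/t)$ on $(0,1]$, and equals $1$ afterwards. The integral shows that $\omega$ is nondecreasing and concave, with $\omega(t)\ge\min\{t,1\}$.

**Assumption 1.** For some $\zeta\ge0$, one has $\|\Pi(\Phi(z)-\mu_P)\|\le\zeta$ for $Q$-almost every $z$.

**Assumption 2.** The support of $P$ is finite.

**Lemma 2.** *Under Assumption 1, put $G:=W+n\zeta$. Almost surely,*
$$F_m\le4Dn\,\omega\Big(\frac{G}{2Dn}\Big).$$

**Lemma 3.** *Under Assumption 2, there is a constant $K_P$ depending only on $P$ such that, almost surely,*
$$F_m\le(1+2DK_P)\,W.$$

Appendix B proves these two lemmas. The main theorem follows by taking expectations.

**Theorem 4.** *In the setting of Section 2, let $N_1,N_2\to\infty$ with $P,Q,\theta$ fixed. Let $\widehat k\in\{1,\dots,n-1\}$ be any stopping size, possibly depending on the data, with $|\widehat k/n-\theta|=O_{\mathbb P}(r)$ for a deterministic positive sequence $r=r_{N_1,N_2}\to0$. Consider either of the following cases:*

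*(a) Assumption 1 holds and $\rho:=\omega(\gamma+\zeta)$;*

*(b) Assumption 2 holds and $\rho:=\gamma$.*

*Then*
$$\overline d_{\widehat k}+\operatorname{err}(S_{\widehat k})+\|\widehat\mu(S_{\widehat k})-\mu_P\|+\|\widehat\mu(R_{\widehat k})-\mu_Q\|=O_{\mathbb P}(r+\rho).$$

*Proof.* In case (a), Lemma 2, Jensen's inequality, (5) and $D\ge1$ give $\mathbb EF_m\le4Dn\rho$. In case (b), Lemma 3 and (5) give $\mathbb EF_m\le2D(1+2DK_P)n\rho$. Once $\gamma\le1$, we have $\gamma\le\rho$ in both cases. Markov's inequality therefore gives $3F_m+\Xi=O_{\mathbb P}(n\rho)$. With probability tending to one, $\min\{\widehat k,n-\widehat k\}\ge\frac n2\min\{\theta,1-\theta\}$. Now apply Lemma 1 at $k=\widehat k$. □

Case (a) is case (a) of the source paper's Theorem 4. Its constants here depend only on $D$, $\theta$ and the constants in the stopping hypothesis. In particular, they are uniform in $\zeta$. Case (b) contains the source paper's case (b), which also requires at least two atoms and a pairing of $\operatorname{supp}Q$ with $\operatorname{supp}P$.

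Appendix C shows that, in case (a), the three terms other than $\overline d_{\widehat k}$ are in fact $O_{\mathbb P}(r+\gamma+\zeta)$.

## 4 RELATED WORK

**Mixture separation.** The problem, the projection condition and the rates are due to Anonymous (2026). Three ingredients of our proof also come from that paper and are rederived here:

- the remainder identity (its Equation (12));
- the comparison with the mean of the unused $P$-candidates (its Equation (41));
- the observation that $d_j=0$ while a copy of every atom remains.

The simplification comes from the joint potential, from the scalar inequality (8) that makes it telescope, and from counting copies of atoms with a test function. Table 1 shows what these replace.

| Task | Source paper | This note |
|---|---|---|
| Selection error | Separate recursion and a bound on $d_0$ (Lemma 5, Theorem 1, Lemma 7, Corollary 3) | Included in $F_k$ |
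| Case (a) | Weighted Cauchy–Schwarz along the path, harmonic sums and a truncation (Theorem 8, Corollary 9, Appendix D.2) | One telescoping sum |
| Case (b) | Affine independence, an inscribed ball, facet normals, the pairing comparison and Hoeffding bounds (Lemmas 10 and 11) | One test function per atom |
| Remainder | Partition identity (Theorem 2) | The same identity |

Table 1: The two proofs. Numbers in the middle column refer to the source paper.

**Greedy approximation and vector balancing.** Inequality (3) is the classical step in greedy Hilbert-space approximation (Jones, 1992; Barron, 1993). Similar steps appear in analyses of greedy MMD (Teymur et al., 2021; Pronzato, 2023). Averaging over the unused vectors is an old device in Steinitz-type rearrangement problems. For finite sets of vectors, greedy rules can keep the running sum bounded. The source paper proves such a bound for its case (b), and Czerwiński et al. (2026) prove one for greedy signing. Our case (b) needs only the elementary bound $D\sqrt k$.

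**Energy distance and test functions.** By (1), the energy MMD is a negative Sobolev norm, so it controls integrals of smooth functions. This is well known; see Peyré & Cuturi (2019, Example 8.12). We use it to show that no atom is exhausted early.

## AI USE DISCLOSURE

This note, including its proofs, was written by an AI model.

## A DEFERRED PROOF FOR SECTION 3.2

*Proof of Lemma 1.* By the definition of $F_k$ and by (4),
$$k\big(\overline d_k+\operatorname{err}(S_k)\big)\le F_k,\qquad k\|\widehat\mu(S_k)-\mu_P\|=\|\Sigma(S_k)\|\le F_k+W.$$
Since $\mu_{\mathsf M}=\theta\mu_P+(1-\theta)\mu_Q$,
$$(n-k)\big(\widehat\mu(R_k)-\mu_Q\big)=V-\Sigma(S_k)+(\theta n-k)(\mu_P-\mu_Q),\qquad V:=\sum_{i=1}^n(x_i-\mu_{\mathsf M}).$$
Taking norms and adding the three estimates gives
$$\min\{k,n-k\}\,T_k\le3F_k+2W+\|V\|+D|k-\theta n|.$$
By (2), $F_k\le F_m+2D|k-\theta n|+2D|m-\theta n|$. The claimed inequality follows with
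$$\Xi:=2W+\|V\|+6D|m-\theta n|.$$
Second moments give $\mathbb E\|V\|\le D\sqrt n$ and $\mathbb E|m-\theta n|\le\sqrt n/2$. With (5) and $\sqrt n\le n\gamma$, this yields $\mathbb E\,\Xi\le8Dn\gamma$. □

## B DEFERRED PROOFS FOR SECTION 3.3

Almost surely, every reference point and every $z_i$ with $i\in I$ lies in $\operatorname{supp}P$. Under Assumption 1, almost surely $\|\Pi(x_i-\mu_P)\|\le\zeta$ for every $i\notin I$. On these events, both proofs are deterministic.

### B.1 The Projection Condition

*Proof of Lemma 2.* Fix $0\le j<m$. The set $I\setminus S_j$ has $s_j\ge m-j\ge1$ elements. Let $v_j$ be the mean of the $w_i$ over this set. Then $v_j$ is admissible in (3), and $t:=\|v_j\|$ satisfies $d_j\le t\le D$. Also $v_j\in\mathcal L_P$, because $w_i=(x_i-\mu_P)-(u-\mu_P)\in\mathcal L_P$ for $i\in I$.

Apply (4) to $J=I\cup S_j$:
$$A_j+s_jv_j=\Sigma(I)+\Sigma(S_j\setminus I)-|I\cup S_j|\,(u-\mu_P).$$
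Projecting onto $\mathcal L_P$ gives
$$\|\Pi A_j+s_jv_j\|\le\|\Sigma(I)\|+n\zeta+n\|u-\mu_P\|\le G.\tag{6}$$
Consequently,
$$\langle A_j,v_j\rangle=\langle\Pi A_j+s_jv_j,v_j\rangle-s_jt^2\le Gt-(m-j)t^2.\tag{7}$$
Insert (7) into (3) and add the inequality $2Gd_j\le2Gt$:
$$\begin{aligned}\|A_{j+1}\|^2-\|A_j\|^2+2Gd_j&\le D^2+4Gt-2(m-j)t^2\\&\le D^2+2G\min\Big\{2D,\frac{G}{m-j}\Big\}.\end{aligned}\tag{8}$$
The first entry of the minimum comes from $t\le D$. The second comes from maximizing the quadratic in $t$.

Sum (8) over $0\le j<m$. Since $2G\|A_m\|\le G^2+\|A_m\|^2$ and $mD^2\le G^2$, division by $2G$ gives
$$F_m\le G+\sum_{s=1}^m\min\Big\{2D,\frac Gs\Big\}\le G+\int_0^n\min\Big\{2D,\frac Gs\Big\}\,ds=G+2Dn\,\omega\Big(\frac G{2Dn}\Big).$$
If $G\le2Dn$, the first term on the right is at most the second, and the lemma follows. Otherwise the lemma asserts $F_m\le4Dn$, which holds by (2). □

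### B.2 Finite Support

*Proof of Lemma 3.* For each atom $\xi$ of $P$, choose a smooth, compactly supported $f_\xi\ge0$ that vanishes at the other atoms and satisfies $\int f_\xi\,dP=1$. By Fourier inversion, $f_\xi(x)=\int g_\xi(t)e^{\mathrm i\,t\cdot x}\,dt$ for a Schwartz function $g_\xi$. For any law $\nu$ on $\mathcal X$, Fubini's theorem, Cauchy–Schwarz and (1) give
$$\Big|\int f_\xi\,d\nu-1\Big|=\Big|\int g_\xi\,(\varphi_\nu-\varphi_P)\,dt\Big|\le K_P\|\mu_\nu-\mu_P\|,$$
where $K_P^2:=2c_d\max_\xi\int|g_\xi(t)|^2|t|^{d+1}\,dt<\infty$. Taking $\nu$ to be an empirical measure yields
$$\Big|\sum_{i\in J}f_\xi(z_i)-|J|\Big|\le K_P\|\Sigma(J)\|\qquad\text{for all }J\subseteq[n].\tag{9}$$

Let $q$ be the largest integer in $[0,m]$ such that $d_j=0$ for all $0\le j<q$. For these $j$, we may take $v=0$ in (3). Hence
$$F_q=\|A_q\|\le D\sqrt n\le W.$$

We claim that $m-q\le K_PW$. Suppose $q<m$, so that $d_q>0$. Since $u$ is a convex combination of the features of the atoms, some atom $\xi$ has no copy left in $R_q$. Every $i\in I$ with $f_\xi(z_i)>0$ has $z_i=\xi$, and therefore belongs to $S_q$. Using $f_\xi\ge0$ and (9),
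$$m-K_P\|\Sigma(I)\|\le\sum_{i\in I}f_\xi(z_i)\le\sum_{i\in S_q}f_\xi(z_i)\le q+K_P\|\Sigma(S_q)\|.$$
By (4), $\|\Sigma(S_q)\|\le D\sqrt n+n\|u-\mu_P\|$, which proves the claim.

Finally, (2) gives $F_m\le F_q+2D(m-q)\le(1+2DK_P)W$. □

This completes the proof of Theorem 4.

## C A SUPPLEMENT: MMD RATES WITHOUT THE LOGARITHM

**Proposition 5.** *Under Assumption 1, $\|A_m\|\le4G$ almost surely. Hence, in case (a) of Theorem 4,*
$$\operatorname{err}(S_{\widehat k})+\|\widehat\mu(S_{\widehat k})-\mu_P\|+\|\widehat\mu(R_{\widehat k})-\mu_Q\|=O_{\mathbb P}(r+\gamma+\zeta).$$

*Proof.* Put $b_j:=\|\Pi A_j\|$ and $b:=\max_{j\le m}b_j$. For $j<m$, (6) gives $s_j\langle A_j,v_j\rangle\le b_j(G-b_j)$. Thus, by (3),
$$\|A_{j+1}\|^2-\|A_j\|^2\le D^2+\frac{2b_j(G-b_j)}{s_j}.\tag{10}$$
Call a step a $P$-step if it selects an index in $I$, and a $Q$-step otherwise.

*The component in $\mathcal L_P$.* At a $P$-step, the left side of (10) equals $b_{j+1}^2-b_j^2$. Hence $b_{j+1}^2\le\max\{b_j,G\}^2+D^2$. This is immediate if $b_j\ge G$, and otherwise follows from $b_j^2+2b_j(G-b_j)\le G^2$.

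At a $Q$-step, the selected vector has $\|\Pi w_i\|\le\zeta+\|u-\mu_P\|\le G/n$, so $|b_{j+1}^2-b_j^2|\le2bG/n$.

Thus $\max\{b_j,G\}^2$ starts at $G^2$ and grows by at most $D^2+2bG/n$ per step. It follows that $b^2\le2G^2+2bG$. This gives $b\le3G$, and then $b^2\le8G^2$.

*The orthogonal component.* The quantity $\|A_j\|^2-b_j^2$ changes only at $Q$-steps. Since $|S_m|=|I|$, the number of $Q$-steps among the first $m$ steps is
$$\ell:=|S_m\setminus I|=|I\setminus S_m|.$$
Therefore $s_j\ge\ell$ for every $j<m$. By (10), each $Q$-step, if there is any, increases $\|A_j\|^2-b_j^2$ by at most $D^2+G^2/(2\ell)+2bG/n$. The total increase is at most $G^2+G^2/2+6G^2\le8G^2$. Hence $\|A_m\|^2\le16G^2$.

The sequence $\|A_k\|$ also satisfies (2). The proof of Lemma 1 therefore applies with $\|A_k\|$ in place of $F_k$ and $T_k-\overline d_k$ in place of $T_k$. Since $\mathbb EG\le2Dn\gamma+n\zeta$, the rate follows as in Theorem 4. □

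## D LIMITATIONS

**Scope.** The result reproved is the rate theorem of the source paper. Its general pathwise bounds (Theorems 1 and 8) and its sharpness examples are of separate interest and are bypassed here. Lemma 3 uses the Fourier form of the energy kernel, and $K_P$ deteriorates when atoms are light or close together. The source paper's pairing condition also ensures that only atoms are selected until one is exhausted. We neither need nor claim that property.

**Remaining questions.** As in the source paper, the accuracy of the stopping size is a hypothesis, and no estimator of $\theta$ is analysed. We do not determine whether the logarithm is necessary for $\overline d_{\widehat k}$ in case (a), or which rates hold when neither assumption is satisfied.
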